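\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\di}{\mathrm{d}}

\title{Safety of an Adaptive Control Barrier Function Controller under
Bounded Parametric Uncertainties:\\ A Direct Integration Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the safety theorem of Wang and Xu for
nonlinear systems with unknown parameters in the drift and the input matrix.
The setting is theirs: the uncertainties have known bounds, the input matrix
is diagonal with known positive lower bounds on the safe set, and a tightened
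nominal barrier condition is enforced with an unconstrained input. Instead of
constructing a composite barrier function from estimation errors, we use each
exponentially weighted estimate as a variable of integration. The loss caused
by an estimate that is too small is then at most the area of a triangle.
Safety follows, for as long as the solution exists, whenever the barrier
function starts above the tightening constant; this is weaker than the
original initial condition. The argument also covers non-diagonal input
matrices with uniformly positive definite symmetric part. An example shows
that the initial threshold cannot be lowered in general.
\end{abstract}

\noindent\textbf{Keywords:} Control Barrier Functions; Adaptive Control;
Parametric Uncertainty; Leakage

\section{Introduction}\label{sec:intro}

A control barrier function (CBF) turns a state constraint $h(x)\ge0$ into an
inequality that is affine in the input \cite{xu2015,ames2017}. Evaluating that
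inequality requires a model. When the model contains unknown parameters, they
can be estimated online, but the constraint must then be protected while the
estimates are still poor.

Adaptive control offers two classical ways to analyze such a transient. The
first adds a quadratic function of the estimation error to a Lyapunov function
\cite{kkk}; it is the usual tool for laws with leakage \cite{ioannou} and for
laws that estimate a bound on the uncertainty \cite{polycarpou}. The second,
found in the work of Nussbaum \cite{nussbaum} and of Willems and Byrnes
\cite{willems}, integrates the closed loop with respect to a monotone adaptive
gain. Exponentially weighted integrals against an adaptive gain appear in
\cite{ge}.

Adaptive CBFs (aCBFs) were developed along the first route. Taylor and Ames
\cite{taylor} subtracted a quadratic estimation error from $h$ to form a
composite barrier function. Lopez, Slotine and How \cite{lopez} allowed the
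composite function to decrease by tightening the CBF condition with the
largest possible value of the error term. Quadratic error terms also underlie
the recent results on high-order tuners \cite{mirtaba} and logarithmic
barriers \cite{kamaldar}, which concern other controllers. Wang and Xu
\cite{wangxu} treated uncertainty in the input matrix as well as in the drift.
Their CBF condition contains only nominal parameters, so adaptation cannot
make it infeasible. Their main result, \cite[Theorem~1]{wangxu}, states that
the resulting controller is safe. Its proof, the only one known to us, again
uses a composite barrier function.

This paper proves that theorem along the second route. The controller is due
to Wang and Xu, and integration with respect to a gain is the classical idea
credited above. Our contribution is the observation that connects them.
Leakage prevents an estimate $\hat\mu$ from being monotone, but its rate
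$\gamma$ is also the rate in the CBF condition. On an interval $[0,T]$, the
integrating factor $e^{\gamma(t-T)}$ of that condition therefore turns
$\hat\mu$ into a nondecreasing function that lies \emph{below} $\hat\mu$. One
change of variable then bounds the whole adaptation transient. No estimation
error or composite barrier function is introduced, and there is no leakage
cross term to estimate. The initial estimates also drop out of the hypothesis
on the initial state.

Section~\ref{sec:pre} fixes the model and the assumptions;
Section~\ref{sec:main} proves the theorem and its non-diagonal counterpart;
Section~\ref{sec:examples} examines the limits of the statement through two
examples; and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries \& Problem Statement}\label{sec:pre}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ stands for the Euclidean
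norm of a vector and the Frobenius norm of a matrix. Inequalities between
vectors are entrywise. The gradients $h_x=\partial h/\partial x$ and
$h_{x_2}=\partial h/\partial x_2$ are row vectors, with entries $h_{x,j}$ and
$h_{x_2,i}$.

\subsection{Control Barrier Function}
Let $h$ be continuously differentiable and let $\C=\{x:h(x)\ge0\}$ be the safe
set. A closed-loop \emph{solution} consists of the state and the estimates; it
is locally absolutely continuous on an interval $[0,t_{\max})$, with
$t_{\max}\le\infty$, and satisfies the differential equations almost
everywhere. Relations involving time derivatives are understood in the same
sense. As usual \cite{ames2017,taylor}, a solution is \emph{safe} if
$x(t)\in\C$ throughout $[0,t_{\max})$. For a known model, safety is obtained by
enforcing $\dot h+\gamma h\ge0$ with a constant $\gamma>0$; no invariance
theorem will be needed below.

\subsection{Problem Formulation}
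The plant studied in \cite{wangxu} is
\begin{equation}\label{eq:sys}
\dot x=f(x)+f_u(x)+
\begin{pmatrix}\mathbf 0_m\\ f_\theta(x)+\tilde g(x)u\end{pmatrix},
\qquad \tilde g=g+g_\lambda,
\end{equation}
with state $x=(x_1,x_2)\in\R^m\times\R^n$, unconstrained input $u\in\R^n$, and
\begin{equation}\label{eq:structure}
(f_\theta)_i=\theta_i^\top\varphi_i(x),\qquad
\tilde g=\operatorname{diag}(\tilde g_1,\dots,\tilde g_n),\qquad
\tilde g_i=g_i(x)+\lambda_i^\top\psi_i(x).
\end{equation}
The Lipschitz functions $f,g_i,\varphi_i,\psi_i$ are available to the
controller. The Lipschitz function $f_u$ and the vectors
$\theta_i\in\R^{p_i}$, $\lambda_i\in\R^{q_i}$ are not. We keep the three
assumptions of \cite{wangxu}.

\begin{assumption}\label{as:fu}
The bounds $\underline f_u(x)\le f_u(x)\le\overline f_u(x)$ hold with known
functions $\underline f_u,\overline f_u$.
\end{assumption}

\begin{assumption}\label{as:box}
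The parameters lie in known boxes,
$\underline\theta_i\le\theta_i\le\overline\theta_i$ and
$\underline\lambda_i\le\lambda_i\le\overline\lambda_i$, $i\in[n]$.
\end{assumption}

\begin{assumption}\label{as:gain}
On $\C$ one has $\tilde g_i\ge b_i$, $i\in[n]$, with known constants $b_i>0$.
\end{assumption}

A channel whose gain is known to be at most $-b_i$ is brought to this form by
reversing the sign of its input. Fix any nominal values
$\theta_i^0,\lambda_i^0$ in the boxes. Let $\bar\mu_i$ and $\bar\nu_i$ be the
largest distances from $\theta_i^0$ and $\lambda_i^0$ to a point of the
respective box, so that
\begin{equation}\label{eq:radii}
\|\theta_i-\theta_i^0\|\le\bar\mu_i,\qquad
\|\lambda_i-\lambda_i^0\|\le\bar\nu_i .
\end{equation}
Assumption~\ref{as:fu}, applied entry by entry, gives
\begin{equation}\label{eq:M}
h_x(f+f_u)\ge\mathscr M\triangleq h_xf+\sum_{j=1}^{m+n}
\min\{h_{x,j}\underline f_{u,j},\,h_{x,j}\overline f_{u,j}\}.
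\end{equation}

\begin{problem}\label{prob}
Under the hypotheses of \cite[Theorem~1]{wangxu}, establish safety of the
closed loop by estimating $h(x(t))$ directly.
\end{problem}

\section{Safety Analysis of the aCBF-based Controller}\label{sec:main}

Section~\ref{sec:diag} solves Problem~\ref{prob}, and
Section~\ref{sec:general} carries the argument over to non-diagonal input
matrices.

\subsection{Safety via Direct Integration}\label{sec:diag}

The next theorem has the controller and the adaptive laws of
\cite[Theorem~1]{wangxu}. Its initial condition is weaker, as explained in
Remark~\ref{rem:full}.

\begin{theorem}\label{thm:main}
For the system \eqref{eq:sys}--\eqref{eq:structure}, fix positive constants
$\gamma,\epsilon_1,\epsilon_2,\gamma_i^\theta,\gamma_i^\lambda$, $i\in[n]$,
and put
\[
B=\sum_{i=1}^n\left(\frac{\bar\mu_i^2}{2\gamma_i^\theta}
+\frac{\bar\nu_i^2}{2\gamma_i^\lambda}\right).
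\]
Suppose that
\begin{enumerate}
\item[(i)] the plant satisfies Assumptions~\ref{as:fu}--\ref{as:gain};
\item[(ii)] whenever $x\in\C$, the intermediate input $u_0\in\R^n$ satisfies
$\Psi_0+\Psi_1u_0\ge0$, where
\begin{align*}
\Psi_0&=\mathscr M+\sum_{i=1}^n h_{x_2,i}\theta_i^{0\top}\varphi_i
-n(\epsilon_1+\epsilon_2)+\gamma(h-B),\\
\Psi_1u_0&=\sum_{i=1}^n h_{x_2,i}^2(g_i+\lambda_i^{0\top}\psi_i)u_{0,i};
\end{align*}
\item[(iii)] the estimates start from $\hat\mu_i(0),\hat\nu_i(0)>0$ and obey
\begin{equation}\label{eq:laws}
\dot{\hat\mu}_i=-\gamma\hat\mu_i+\gamma_i^\theta w_i^\theta,\qquad
\dot{\hat\nu}_i=-\gamma\hat\nu_i+\gamma_i^\lambda w_i^\lambda,
\end{equation}
where $w_i^\theta=|h_{x_2,i}|\|\varphi_i\|$ and
$w_i^\lambda=h_{x_2,i}^2|u_{0,i}|\|\psi_i\|$;
\item[(iv)] $h(x(0))>B$.
\end{enumerate}
Apply the input
\begin{equation}\label{eq:u}
u_i=h_{x_2,i}\left(u_{0,i}+\frac{\kappa_{1,i}}{b_i}
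+\frac{\kappa_{2,i}^2u_{0,i}^2}
{b_i(\kappa_{2,i}|h_{x_2,i}||u_{0,i}|+\epsilon_2)}\right),
\end{equation}
where $\kappa_{1,i}=\hat\mu_i^2\|\varphi_i\|^2/(\hat\mu_iw_i^\theta+\epsilon_1)$
and $\kappa_{2,i}=\hat\nu_i\|\psi_i\||h_{x_2,i}|$. Then every solution is
safe, and
\begin{equation}\label{eq:bound}
h(x(T))\ge e^{-\gamma T}\bigl(h(x(0))-B\bigr)>0
\end{equation}
for every $T\in[0,t_{\max})$.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:bound} when $x([0,T])\subset\C$, because
$h(x(\cdot))$ then cannot have a first zero. Fix such a $T$. By
\eqref{eq:laws}, $e^{\gamma t}\hat\mu_i$ and $e^{\gamma t}\hat\nu_i$ are
nondecreasing, hence positive.

For $r\ge0$ let $\sigma_j(r)=r^2/(r+\epsilon_j)$, which is nonnegative and at
least $r-\epsilon_j$. By \eqref{eq:u} and $\tilde g_i\ge b_i$,
\begin{align*}
h_{x_2,i}(\theta_i^\top\varphi_i+\tilde g_iu_i)
&=h_{x_2,i}\theta_i^\top\varphi_i+h_{x_2,i}^2\tilde g_iu_{0,i}
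+\frac{\tilde g_i}{b_i}\bigl[\sigma_1(\hat\mu_iw_i^\theta)
+\sigma_2(\hat\nu_iw_i^\lambda)\bigr]\\
&\ge h_{x_2,i}\theta_i^\top\varphi_i+h_{x_2,i}^2\tilde g_iu_{0,i}
+\hat\mu_iw_i^\theta+\hat\nu_iw_i^\lambda-\epsilon_1-\epsilon_2 .
\end{align*}
By \eqref{eq:radii} and Cauchy--Schwarz, replacing $\theta_i,\lambda_i$ by
their nominal values changes the last line by at most
$\bar\mu_iw_i^\theta+\bar\nu_iw_i^\lambda$. Summing over $i$ and using
\eqref{eq:M} and (ii), we obtain on $[0,T]$
\begin{equation}\label{eq:hdot}
\dot h+\gamma(h-B)\ge-\sum_{i=1}^n\bigl[(\bar\mu_i-\hat\mu_i)w_i^\theta
+(\bar\nu_i-\hat\nu_i)w_i^\lambda\bigr].
\end{equation}

Now put $y(t)=e^{\gamma(t-T)}\hat\mu_i(t)$. On $[0,T]$ we have
$0<y\le\hat\mu_i$ and
$\dot y=\gamma_i^\theta e^{\gamma(t-T)}w_i^\theta\ge0$, so
\begin{equation}\label{eq:triangle}
\int_0^Te^{\gamma(t-T)}(\bar\mu_i-\hat\mu_i)w_i^\theta\,\di t
\le\frac1{\gamma_i^\theta}\int_{y(0)}^{y(T)}(\bar\mu_i-r)\,\di r
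\le\frac1{\gamma_i^\theta}\int_0^{\bar\mu_i}(\bar\mu_i-r)\,\di r
=\frac{\bar\mu_i^2}{2\gamma_i^\theta}.
\end{equation}
The same holds for $\hat\nu_i$, and these $2n$ bounds add up to $B$.
Integrating \eqref{eq:hdot} against $e^{\gamma(t-T)}$ therefore gives
\[
h(x(T))-B-e^{-\gamma T}\bigl(h(x(0))-B\bigr)\ge-B,
\]
which is \eqref{eq:bound}.
\end{proof}

\begin{remark}\label{rem:full}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{wangxu} in full. There the
inequality in (ii) is assumed feasible on $\C$, $u_0$ is a Lipschitz function
satisfying it, and the initial state is required to obey
\[
h(x(0))\ge B+\sum_{i=1}^n\left(\frac{\hat\mu_i(0)^2}{2\gamma_i^\theta}
+\frac{\hat\nu_i(0)^2}{2\gamma_i^\lambda}\right).
\]
The sum is positive, so (iv) follows. The conclusion of either theorem
concerns the times at which the solution exists; see
Example~\ref{ex:escape}.
\end{remark}

\begin{remark}\label{rem:compare}
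The substitution leading to \eqref{eq:hdot} uses the same elementary bounds as
\cite{wangxu}; the simplification lies in the treatment of adaptation. The
original proof introduces $\mu_i=\|\theta_i-\theta_i^0\|$,
$\nu_i=\|\lambda_i-\lambda_i^0\|$ and
\[
\bar h=h-\sum_{i=1}^n\left(\frac{(\mu_i-\hat\mu_i)^2}{2\gamma_i^\theta}
+\frac{(\nu_i-\hat\nu_i)^2}{2\gamma_i^\lambda}\right).
\]
It verifies $\bar h(0)\ge0$, differentiates $\bar h$, cancels the estimation
errors against the adaptive laws, bounds the remaining leakage cross terms by
completing squares, and concludes from $\dot{\bar h}\ge-\gamma\bar h$. Here
those steps are replaced by \eqref{eq:triangle} and the integration that
follows it. The two arguments do not establish the same invariant: for large
initial estimates $\bar h(0)$ is negative, while \eqref{eq:triangle} is
unaffected. If $\hat\mu_i(0)\le\bar\mu_i$ and $\hat\nu_i(0)\le\bar\nu_i$ for
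all $i$, then (iv) gives $\bar h(0)>0$, so in that range the original argument
also yields safety under (iv).
\end{remark}

\begin{remark}
The true parameters enter the proof only through \eqref{eq:radii} and
$\tilde g_i\ge b_i$, at one instant at a time. Hence Theorem~\ref{thm:main}
remains valid for measurable time-varying parameters that satisfy
Assumptions~\ref{as:box} and~\ref{as:gain} at all times, with fixed boxes,
nominal values and constants $b_i$.
\end{remark}

\subsection{Extension to Non-diagonal Input Matrices}\label{sec:general}

We next recover \cite[Theorem~2]{wangxu}. Keep $f_\theta$ as in
\eqref{eq:structure}, but let $g$ be any known Lipschitz matrix function and
let $(g_\lambda)_{ij}=\lambda_{ij}^\top\psi_{ij}(x)$, with known Lipschitz
regressors $\psi_{ij}$.

\begin{assumption}\label{as:general}
All $\theta_i$ and $\lambda_{ij}$ lie in known boxes, and there is a known
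$b^*>0$ such that $v^\top\tilde g(x)v\ge b^*\|v\|^2$ for $x\in\C$ and
$v\in\R^n$.
\end{assumption}

The negative definite case reduces to this one by reversing the sign of $u$.
Stack the $\theta_i$, $\lambda_{ij}$, $\varphi_i$ and $\psi_{ij}$ into vectors
$\Theta$, $\Lambda$, $\Omega_\varphi$ and $\Omega_\psi$. Fix nominal values
$\Theta^0,\Lambda^0$ in the boxes, and write $f_\theta^0,g_\lambda^0$ for
$f_\theta,g_\lambda$ at these values. Let $\bar\mu,\bar\nu$ be the largest
distances from $\Theta^0,\Lambda^0$ to a point of the respective box.

\begin{theorem}\label{thm:general}
For the system \eqref{eq:sys} with this input matrix, fix positive constants
$\gamma,\epsilon_1,\epsilon_2,\gamma_\theta,\gamma_\lambda$ and put
$B=\bar\mu^2/(2\gamma_\theta)+\bar\nu^2/(2\gamma_\lambda)$. Suppose that
\begin{enumerate}
\item[(i)] the plant satisfies Assumptions~\ref{as:fu} and~\ref{as:general};
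\item[(ii)] whenever $x\in\C$, the intermediate input $u_0\in\R$ satisfies
\[
\mathscr M+h_{x_2}f_\theta^0-\epsilon_1-\epsilon_2+\gamma(h-B)
+h_{x_2}(g+g_\lambda^0)h_{x_2}^\top u_0\ge0;
\]
\item[(iii)] the estimates start from $\hat\mu(0),\hat\nu(0)>0$ and obey
\[
\dot{\hat\mu}=-\gamma\hat\mu+\gamma_\theta w^\theta,\qquad
\dot{\hat\nu}=-\gamma\hat\nu+\gamma_\lambda w^\lambda,
\]
where $w^\theta=\|h_{x_2}\|\|\Omega_\varphi\|$ and
$w^\lambda=\|h_{x_2}\|^2|u_0|\|\Omega_\psi\|$;
\item[(iv)] $h(x(0))>B$.
\end{enumerate}
Apply the input $u=s_g(u_0)h_{x_2}^\top$, where
\[
s_g(u_0)=u_0+\frac{\hat\mu^2\|\Omega_\varphi\|^2}
{b^*(\hat\mu w^\theta+\epsilon_1)}
+\frac{\hat\nu^2\|\Omega_\psi\|^2\|h_{x_2}\|^2u_0^2}
{b^*(\hat\nu w^\lambda+\epsilon_2)}.
\]
Then every solution is safe and satisfies \eqref{eq:bound} on $[0,t_{\max})$.
\end{theorem}

\begin{proof}
The estimates are positive as before, so $s_g(u_0)\ge u_0$. For $x\in\C$,
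Assumption~\ref{as:general} gives
\[
h_{x_2}\tilde gu-h_{x_2}\tilde gh_{x_2}^\top u_0
\ge b^*\|h_{x_2}\|^2\bigl(s_g(u_0)-u_0\bigr)
=\sigma_1(\hat\mu w^\theta)+\sigma_2(\hat\nu w^\lambda).
\]
Cauchy--Schwarz, applied to each entry, gives
$\|f_\theta-f_\theta^0\|\le\bar\mu\|\Omega_\varphi\|$ and
$\|g_\lambda-g_\lambda^0\|\le\bar\nu\|\Omega_\psi\|$. Passing to nominal
values thus changes $h_{x_2}f_\theta+h_{x_2}\tilde gh_{x_2}^\top u_0$ by at
most $\bar\mu w^\theta+\bar\nu w^\lambda$. With $\sigma_j(r)\ge r-\epsilon_j$,
\eqref{eq:M} and (ii), this yields
\[
\dot h+\gamma(h-B)\ge-(\bar\mu-\hat\mu)w^\theta-(\bar\nu-\hat\nu)w^\lambda .
\]
This is \eqref{eq:hdot} with a single pair of estimates. The last paragraph of
the proof of Theorem~\ref{thm:main} gives \eqref{eq:bound} whenever
$x([0,T])\subset\C$, which again excludes a first zero of $h(x(\cdot))$.
\end{proof}

As in Remark~\ref{rem:full}, the initial condition of
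\cite[Theorem~2]{wangxu} implies (iv).

\section{Examples}\label{sec:examples}

Two analytical examples delimit Theorem~\ref{thm:main}; neither is needed for
its proof. In both, $m=0$, $n=1$, the channel index is omitted, and
\[
f=f_u=\underline f_u=\overline f_u=\psi=0,\qquad
g=b=\gamma=\gamma^\theta=\gamma^\lambda=1,\qquad
\epsilon_1=\epsilon_2=\tfrac14 .
\]
The box for $\lambda$ is $\{0\}$, so $\bar\nu=0$.

\begin{example}\label{ex:sharp}
Condition (iv) cannot be replaced by $h(x(0))>cB$ for any constant $c<1$.
Take $h=x$, a constant regressor $\varphi=W>0$, the parameter $\theta=-1$ in
the box $[-1,1]$, and $\theta^0=0$. Then $B=1/2$, $\Psi_0=x-1$ and $\Psi_1=1$,
so $u_0=1-x$ satisfies (ii). The closed loop
\[
\dot x=1-x-W+\sigma_1(W\hat\mu),\qquad \dot{\hat\mu}=-\hat\mu+W,\qquad
\hat\mu(0)=1/W,
\]
has a solution for all $t\ge0$, and
$\sigma_1(W\hat\mu)\le W\hat\mu\le1+W^2t$. If $x\ge0$ on $[0,1/W]$, then
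$\dot x\le2-W+W^2t$ there, and hence
\[
0\le x(1/W)\le x(0)-\frac12+\frac2W .
\]
For any $x(0)\in[0,B)$ this fails when $W$ is large, so the solution leaves
$\C$.
\end{example}

\begin{example}\label{ex:escape}
Neither our hypotheses nor those of \cite{wangxu} force $t_{\max}=\infty$.
Take $\varphi=0$, the box $\{0\}$ for $\theta$, $h=e^x-1$ and $u_0=1$. Then
$B=0$, and $\Psi_0+\Psi_1u_0=e^x+e^{2x}-3/2>0$ on $\C=[0,\infty)$. The values
$x(0)=\hat\mu(0)=\hat\nu(0)=1$ satisfy the condition in Remark~\ref{rem:full}.
The state obeys $\dot x=e^x$, so it remains in $\C$ but escapes to infinity in
finite time.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The safety theorem of Wang and Xu follows from one differential inequality for
$h$ and one change of variable. Under their assumptions on the plant and the
nominal CBF condition, each estimate costs at most the area of a triangle
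divided by its adaptation gain, and these costs sum to the tightening constant
$B$. Consequently $h(x(0))>B$ ensures safety throughout the interval of
existence, for all positive initial estimates, in both the diagonal and the
non-diagonal design.

\begin{thebibliography}{99}

\bibitem{xu2015}
X.~Xu, P.~Tabuada, J.~W. Grizzle, A.~D. Ames, Robustness of control barrier
functions for safety critical control, IFAC-PapersOnLine 48~(27) (2015)
54--61.

\bibitem{ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle, P.~Tabuada, Control barrier function based
quadratic programs for safety critical systems, IEEE Trans. Autom. Control
62~(8) (2017) 3861--3876.

\bibitem{kkk}
M.~Krsti\'c, I.~Kanellakopoulos, P.~V. Kokotovi\'c, Nonlinear and Adaptive
Control Design, Wiley, 1995.

\bibitem{ioannou}
P.~A. Ioannou, J.~Sun, Robust Adaptive Control, Prentice-Hall, 1996.

\bibitem{polycarpou}
M.~M. Polycarpou, P.~A. Ioannou, A robust adaptive nonlinear control design,
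Automatica 32~(3) (1996) 423--427.

\bibitem{nussbaum}
R.~D. Nussbaum, Some remarks on a conjecture in parameter adaptive control,
Syst. \& Control Lett. 3~(5) (1983) 243--246.

\bibitem{willems}
J.~C. Willems, C.~I. Byrnes, Global adaptive stabilization in the absence of
information on the sign of the high frequency gain, in: Analysis and
Optimization of Systems, Lecture Notes in Control and Information Sciences,
vol.~62, Springer, 1984, pp. 49--57.

\bibitem{ge}
S.~S. Ge, F.~Hong, T.~H. Lee, Adaptive neural control of nonlinear time-delay
systems with unknown virtual control coefficients, IEEE Trans. Syst. Man
Cybern. B 34~(1) (2004) 499--516.

\bibitem{taylor}
A.~J. Taylor, A.~D. Ames, Adaptive safety with control barrier functions, in:
American Control Conference, 2020, pp. 1399--1405.

\bibitem{lopez}
B.~T. Lopez, J.-J.~E. Slotine, J.~P. How, Robust adaptive control barrier
functions: An adaptive and data-driven approach to safety, IEEE Control Syst.
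Lett. 5~(3) (2021) 1031--1036.

\bibitem{mirtaba}
M.~Mirtaba, M.~H. Cohen, High order tuners for adaptive safety of robotic
systems, arXiv:2604.14308 (2026).

\bibitem{kamaldar}
M.~Kamaldar, Composite adaptive control barrier functions for safety-critical
systems with parametric uncertainty, arXiv:2601.17683 (2026).

\bibitem{wangxu}
Y.~Wang, X.~Xu, Adaptive safety-critical control for a class of nonlinear
systems with parametric uncertainties: A control barrier function approach,
arXiv:2302.08601 (2023).

\end{thebibliography}
\end{document}
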